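# A Short Proof of Consistency and Efficiency for Adaptive Sub-sampling of Gaussian Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a stationary Ornstein–Uhlenbeck process be averaged over a window of length $\varepsilon$, and let the averages be recorded at $N+1$ times with step $\Delta$. Azencott, Beri and Timofeyev gave conditions on $\varepsilon,\Delta,N$ under which the covariance-based estimators of the drift and diffusion coefficients are consistent in $L_2$, converge at speed $1/\sqrt{N\Delta}$, and are asymptotically efficient. We give a short, self-contained proof of all three statements, with the same hypotheses and without truncating the estimators. An algebraic identity shows that the fluctuation of each estimator is, to leading order, that of a single mean square. Only the leading terms of two variances then have to be computed.

## 1 Introduction

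A stochastic differential equation often describes observed dynamics well on long time scales and poorly on short ones. Estimators designed for the equation can then be inconsistent on densely sampled data, and the usual remedy is to sub-sample. This was analyzed for multiscale diffusions in [12, 11]. For data-driven choices of the sampling step, see [10].

Azencott, Beri and Timofeyev [1] studied an Ornstein–Uhlenbeck (OU) process with parameters $\gamma,\sigma^2$, observed only through its moving average over a window of length $\varepsilon$. (The case of adjacent windows had been considered by Gloter [8].) The step $\Delta$ and the sample size $N$ depend on $\varepsilon$. As $\varepsilon\to0$, three regimes are distinguished:

$$\Delta\to0,\qquad N\Delta\to\infty,\qquad \Delta/\varepsilon\to\infty; \tag{1}$$

$$\Delta\to0,\qquad N\Delta\to\infty,\qquad N\varepsilon^2/\Delta\ \text{ bounded}; \tag{2}$$

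$$\Delta\to0,\qquad N\Delta^2\to\infty,\qquad N\varepsilon^2/\Delta^2\to0. \tag{3}$$

Their main result [1, Theorem 1] gives $L_2$-consistency under (1), the speed $1/\sqrt{N\Delta}$ under (2), and efficiency under (3). It is restated below as Theorem 1.

The argument in [1] first treats direct observations and then adapts the analysis to averaged ones. It computes the exact covariance matrix of the empirical covariances $\hat r_0,\hat r_1$. The entries must be expanded beyond leading order, because the leading terms cancel in $\log(\hat r_1/\hat r_0)$.

Other models are studied in [2, 3, 4]. In particular, [4] compares observed and unobserved empirical covariances by a short application of Hölder's inequality. That bound is designed for fixed time lags. Here it is of order $\sqrt\varepsilon$ and would have to be divided by $\Delta$, so it does not cover (1). We know of no earlier proof of Theorem 1 by a method other than that of [1].

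Our proof performs the cancellation algebraically, before any variance is computed. Up to a boundary term, $2(\hat r_0-\hat r_1)$ is the mean square of the increments of the data. This identity is classical: it links serial correlation to von Neumann's ratio [13], and it is the discrete form of the use of Itô's formula in the OU likelihood (see, e.g., [5, (2.1)]). We use it to obtain

$$\hat\gamma_\varepsilon\approx G\,Q/A,\qquad \hat\sigma_\varepsilon^2\approx S\,Q .$$

Here $A$ and $Q$ are the normalized mean squares of the data and of their increments, and $G,S$ are the deterministic centerings of [1, Proposition 7]. As is usual for moments of autoregressive estimators (cf. [6]), small denominators must also be controlled. One elementary lemma does this.

Section 2 defines the estimators and bounds their bias. Section 3 computes the two variances, Section 4 proves the lemma, and Section 5 proves the theorem. The Appendix checks that the limiting constants are the Cramér–Rao bounds. No result of the cited papers is assumed.

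## 2 Smoothed OU Process and Indirect Estimators

Fix $\gamma,\sigma>0$ and let $X_t$ be the stationary solution of $dX_t=-\gamma X_t\,dt+\sigma\,dW_t$. It is a centered Gaussian process with $E[X_sX_t]=v\,e^{-\gamma|t-s|}$, where $v=\sigma^2/(2\gamma)$. The data are $U_0,\dots,U_N$, where

$$U_n=Y^\varepsilon_{n\Delta},\qquad Y_t^\varepsilon=\frac1\varepsilon\int_{t-\varepsilon}^tX_s\,ds .$$

The estimators are

$$\hat r_k=\frac1N\sum_{n=0}^{N-1}U_nU_{n+k}\quad(k=0,1),\qquad
\hat\gamma_\varepsilon=-\frac1\Delta\log\left|\frac{\hat r_1}{\hat r_0}\right|,\qquad
\hat\sigma^2_\varepsilon=2\hat\gamma_\varepsilon\hat r_0 . \tag{4}$$

The formula in [1] has no absolute value and is undefined on $\{\hat r_1\le0\}$, an event of positive probability. Some convention is therefore needed. Remark 1 shows that the other natural conventions give the same theorem.

Throughout, we write

$$T=N\Delta,\qquad b=e^{-\gamma\Delta},\qquad r_k=E[U_0U_k],\qquad G=-\frac1\Delta\log\frac{r_1}{r_0},\qquad S=2Gr_0 .$$

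Condition (2) gives $\varepsilon/\Delta=O(T^{-1/2})$, and (3) gives $\varepsilon/\Delta=o(N^{-1/2})$. Each of them implies (1). **From now on we assume (1)**, with $\varepsilon$ small enough that $\varepsilon\le\Delta\le1$. The $L_p$-norm is denoted $\|\cdot\|_p$. Asymptotic notation refers to $\varepsilon\to0$ with $\gamma,\sigma,p$ fixed.

**Proposition 1 (Covariances and Bias)** *We have*

$$e^{-\gamma\varepsilon}\le\frac{r_k}{v\,b^{|k|}}\le e^{\gamma\varepsilon}\quad(k\in\mathbb Z),\qquad\quad r_{k+1}=b\,r_k\quad(k\ge1). \tag{5}$$

*Consequently $G-\gamma$ and $S-\sigma^2$ are $O(\varepsilon/\Delta)$.*

*Proof.* In the formula

$$r_k=\frac v{\varepsilon^2}\int_0^\varepsilon\!\!\int_0^\varepsilon e^{-\gamma|k\Delta+s-t|}\,ds\,dt \tag{6}$$

we have $|s-t|\le\varepsilon\le\Delta$. This gives the inequalities in (5). It also lets us drop the absolute value when $k\ge1$, which gives the recursion. Taking $k=0,1$ in (5) yields $|G-\gamma|\le2\gamma\varepsilon/\Delta$ and $r_0=v+O(\varepsilon)$. The bound for $S$ follows. □

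## 3 Two Mean Squares under Adaptive Sub-sampling

Define

$$A=\frac{\hat r_0}{r_0},\qquad B=\frac{\hat r_1}{r_1},\qquad Q=\frac1{2N(r_0-r_1)}\sum_{n=0}^{N-1}(U_{n+1}-U_n)^2 .$$

These are quadratic forms in $(U_0,\dots,U_N)$, each with mean 1. We need the variances of $A$ and $Q$ only.

**Proposition 2 (Asymptotics of the Variances)**

$$\operatorname{Var}A\sim\frac2{\gamma T},\qquad \operatorname{Var}Q\sim\frac2N .$$

*Proof.* If $(\xi_n)$ is a centered stationary Gaussian sequence with covariances $c_k$, then $\operatorname{Cov}(\xi_m^2,\xi_n^2)=2c_{m-n}^2$. Hence

$$\operatorname{Var}\left(\frac1{Nc_0}\sum_{n=0}^{N-1}\xi_n^2\right)=\frac2N\sum_{|k|<N}\left(1-\frac{|k|}N\right)\frac{c_k^2}{c_0^2}. \tag{7}$$

For $\xi_n=U_n$, the bounds (5) and dominated convergence give

$$T\operatorname{Var}A\sim2\Delta\sum_{|k|<N}\left(1-\frac{|k|\Delta}T\right)e^{-2\gamma|k|\Delta}\longrightarrow2\int_{\mathbb R}e^{-2\gamma|t|}\,dt=\frac2\gamma .$$

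For $\xi_n=U_{n+1}-U_n$, put $d_k=r_k-r_{k+1}$. Then $c_0=2d_0$, and for $k\ge1$ we have $c_k=d_k-d_{k-1}$ and $d_k=b^{k-1}d_1$. Both $d_0=r_0(1-e^{-G\Delta})$ and $d_1=r_1(1-b)$ are equivalent to $v\gamma\Delta$, by Proposition 1. Therefore

$$\sum_{k\ge1}\frac{c_k^2}{c_0^2}=\frac{(d_1-d_0)^2}{4d_0^2}+\frac{d_1^2}{4d_0^2}\cdot\frac{1-b}{1+b}\longrightarrow0 .$$

Only the term $k=0$ contributes to the sum in (7) in the limit, so $N\operatorname{Var}Q\to2$. □

## 4 Moments of Gaussian Quadratic Forms

The following bounds are of a standard kind. Part (a) is the usual chi-square estimate (cf. [9]), and part (c) is a crude substitute for the Carbery–Wright inequality [7].

**Lemma 1** *Let $F$ be a quadratic form in a centered Gaussian vector of dimension $m$, with mean $1$ and standard deviation $\delta$. Let $p\ge1$. There are an absolute constant $C$ and a constant $C_p$ depending only on $p$ such that:*

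*(a) $\|F-1\|_p\le C_p\,\delta$;*

*(b) $\|1/F\|_p\le C$, provided $F\ge0$ and $4p\delta\le1$;*

*(c) $E|F|^{-1/4}\le C\,m^{1/4}$.*

*Proof.* After diagonalization, $F=\sum_{j=1}^m\lambda_jZ_j^2$ in law, where $Z,Z_1,\dots,Z_m$ denote independent standard Gaussian variables. Here $\sum\lambda_j=1$ and $2\sum\lambda_j^2=\delta^2$, so that $|\lambda_j|\le\delta$.

(a) For $|t|\le1/4$ we have $Ee^{t(Z^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. By independence, $Ee^{\pm(F-1)/(4\delta)}\le e^{1/16}$. This bounds every moment of $(F-1)/\delta$.

(b) Now all $\lambda_j\ge0$, and the arithmetic–geometric mean inequality gives $F\ge\prod_j|Z_j|^{2\lambda_j}$. Let $\mu=E|Z|^{-1/2}<\infty$. Since $4p\lambda_j\le1$, Jensen's inequality gives

$$EF^{-p}\le\prod_jE\left[\big(|Z_j|^{-1/2}\big)^{4p\lambda_j}\right]\le\prod_j\mu^{4p\lambda_j}=\mu^{4p}.$$

(c) Some $\lambda_j$ is at least $1/m$. Conditioning on the $Z_i$ with $i\ne j$, we get

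$$E|F|^{-1/4}\le m^{1/4}\sup_{a\in\mathbb R}E|Z^2-a|^{-1/4}.$$

The supremum is finite, because $|Z^2-a|\ge\big(|Z|-\sqrt{\max(a,0)}\big)^2$ and $|Z|$ has a bounded density. □

## 5 Consistency and Efficiency of the Indirect Estimators

**Proposition 3 (Reduction to Mean Squares)** *There is a random variable $R$ with $\|R\|_4=O(1/T)+o(N^{-1/2})$ such that*

$$\hat\gamma_\varepsilon=G\,\frac QA+R,\qquad \hat\sigma^2_\varepsilon=S\,Q+2r_0AR . \tag{8}$$

*Proof.* Define $R$ by the first equation. Multiplying it by $2\hat r_0=2r_0A$ gives the second, so it remains to bound $R$.

Expanding the squares in $Q$ gives

$$r_0A-r_1B=(r_0-r_1)\,Q+\frac{U_0^2-U_N^2}{2N}.$$

Subtract $(r_0-r_1)A$ from both sides and divide by $r_1\Delta A$. With $x=B/A$, the result is

$$\frac{1-x}\Delta=g\,\frac{Q-A}A+\frac{U_0^2-U_N^2}{2r_1TA},\qquad\text{where } g=\frac{e^{G\Delta}-1}\Delta=G+O(\Delta). \tag{9}$$

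Since $\hat\gamma_\varepsilon=G-\Delta^{-1}\log|x|$, we obtain the exact formula

$$R=(g-G)\,\frac{Q-A}A+\frac{U_0^2-U_N^2}{2r_1TA}+\frac{x-1-\log|x|}\Delta . \tag{10}$$

By Proposition 2 and Lemma 1(a),(b), for every fixed $p$,

$$\|A-1\|_p=O(T^{-1/2}),\qquad\|Q-1\|_p=O(N^{-1/2}),\qquad\|1/A\|_p=O(1). \tag{11}$$

Also $\|U_n\|_p=O(1)$, $r_1\to v$ and $N\ge T$. By Hölder's inequality, the first term of (10) has $L_p$-norm $O(\Delta T^{-1/2})=o(N^{-1/2})$, and the second has $L_p$-norm $O(1/T)$. In the same way, (9) gives

$$\|x-1\|_p=O(\Delta T^{-1/2}).$$

For the third term of (10) we use the inequality

$$\big|y-1-\log|y|\big|\le C\,(y-1)^2\,|y|^{-1/64}\qquad(y\ne0). \tag{12}$$

It holds because the left side divided by $(y-1)^2|y|^{-1/64}$ is continuous off $\{0,1\}$ and has finite limits at $0$, $1$ and $\pm\infty$. By (12) and Hölder's inequality, the third term has $L_4$-norm at most

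$$\frac C\Delta\,\|x-1\|_{16}^2\,\big(EA^{1/4}\big)^{1/16}\big(E|B|^{-1/4}\big)^{1/16}.$$

Here $EA^{1/4}\le1$, and $E|B|^{-1/4}=O(N^{1/4})$ by Lemma 1(c). The bound is therefore $O\big((\Delta/T)N^{1/64}\big)=O(N^{-63/64})=o(N^{-1/2})$. □

**Theorem 1 (Consistency, Speed and Efficiency; [1, Theorem 1])** *Let $\hat\gamma_\varepsilon,\hat\sigma^2_\varepsilon$ be given by (4), and let $\varepsilon\to0$.*

1. *Under (1), $\hat\gamma_\varepsilon\to\gamma$ and $\hat\sigma^2_\varepsilon\to\sigma^2$ in $L_2$.*
2. *Under (2), both $\|\hat\gamma_\varepsilon-\gamma\|_2$ and $\|\hat\sigma^2_\varepsilon-\sigma^2\|_2$ are $O(1/\sqrt{N\Delta})$, and the first is exactly of this order.*
3. *Under (3),*
$$\big\|\sqrt{N\Delta}\,(\hat\gamma_\varepsilon-\gamma)\big\|_2\to\sqrt{2\gamma},\qquad\big\|\sqrt N\,(\hat\sigma^2_\varepsilon-\sigma^2)\big\|_2\to\sigma^2\sqrt2 .$$
*These are also the limits for direct observations of $X$, and the estimators are asymptotically efficient.*

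*Proof.* Rewrite (8) as

$$\hat\gamma_\varepsilon-\gamma=(G-\gamma)+G(1-A)+\left\{G\,\frac{(Q-1)+(A-1)^2}A+R\right\},$$

$$\hat\sigma^2_\varepsilon-\sigma^2=(S-\sigma^2)+S(Q-1)+\big\{2r_0AR\big\}.$$

By (11), Proposition 3 and Hölder's inequality, the first expression in braces has $L_2$-norm $O(N^{-1/2}+1/T)=o(T^{-1/2})$. The second has $L_2$-norm $O(1/T)+o(N^{-1/2})$.

The rest of each line is a constant plus a centered variable. By Propositions 1 and 2, the variances are $G^2\operatorname{Var}A\sim2\gamma/T$ and $S^2\operatorname{Var}Q\sim2\sigma^4/N$. Hence, under (1) alone,

$$\|\hat\gamma_\varepsilon-\gamma\|_2=\sqrt{(G-\gamma)^2+\frac{2\gamma}T}+o(T^{-1/2}), \tag{13}$$

$$\|\hat\sigma^2_\varepsilon-\sigma^2\|_2=\sqrt{(S-\sigma^2)^2+\frac{2\sigma^4}N}+o(N^{-1/2})+O(1/T). \tag{14}$$

The biases $G-\gamma$ and $S-\sigma^2$ are $O(\varepsilon/\Delta)$. This is $o(1)$ under (1) and $O(T^{-1/2})$ under (2), which proves parts 1 and 2. Under (3), both $\varepsilon/\Delta$ and $1/T=N^{-1/2}(N\Delta^2)^{-1/2}$ are $o(N^{-1/2})$, which gives the limits in part 3.

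We have used only that $(U_n)$ is a centered stationary Gaussian sequence satisfying (5). The direct observations $X_{n\Delta}$ also have these properties, so they give the same limits. The Appendix identifies the squares of these limits with the Cramér–Rao bounds. □

**Remark 1** On $\{\hat r_1\le0\}$ one may instead give $\hat\gamma_\varepsilon$ any uniformly bounded value, or use the principal complex logarithm. In (10), this replaces $\log|x|$ on $\{x<0\}$ by a bounded quantity, or adds a bounded quantity to it. Inequality (12) survives either change, since $(y-1)^2|y|^{-1/64}\ge1+|y|$ for $y<0$. The rest of the proof is unaffected.

**Remark 2** The small exponent in (12) is there because $\hat r_1$ can be close to zero. Given $U_0,\dots,U_{N-1}$, the variable $B$ is a nondegenerate Gaussian, so $E|1+\theta(B-1)|^{-1}=\infty$ for every fixed $\theta\in(0,1]$. The remainder of the logarithm therefore cannot be bounded through integer inverse moments of this variable, which is the route taken in [1, Lemma 1]. Inequality (12) and Lemma 1(c) replace that step.

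## 6 Conclusions

To leading order, the drift estimator fluctuates with the mean square of the data, and the diffusion estimator with the mean square of the increments. Once this is seen, there is no need for a closed form of the covariance of $Y^\varepsilon$, for the variance of $\hat r_1$, for its covariance with $\hat r_0$, or for a preliminary study of direct observations.

The proof also shows where each hypothesis enters. The conditions involving $\varepsilon/\Delta$ compare the deterministic bias with the desired accuracy. The condition $N\Delta\to\infty$ makes $A$ concentrate. The condition $N\Delta^2\to\infty$ serves only to make the boundary term $(U_0^2-U_N^2)/T$ negligible on the scale $N^{-1/2}$.

## 7 Appendix: The Cramér–Rao Bounds

In [1], efficiency is concluded from the agreement with the limits for direct observations. For completeness we check it against the Fisher information $\mathcal I$ for $(\gamma,\sigma^2)$. Put $D=\operatorname{diag}(T^{-1/2},N^{-1/2})$. We show that under (3), for both the direct and the smoothed sample,

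$$D\,\mathcal I\,D\longrightarrow\operatorname{diag}\left(\frac1{2\gamma},\frac1{2\sigma^4}\right). \tag{15}$$

The Cramér–Rao bounds are then equivalent to $2\gamma/T$ and $2\sigma^4/N$, as in Theorem 1.

*Direct sample.* Given $X_{n\Delta}$, the next observation is Gaussian with mean $bX_{n\Delta}$ and variance $\tau=v(1-b^2)$. Each of the $N$ transitions contributes

$$\frac{\nabla b\,\nabla b^{\top}}{1-b^2}+\frac12\,\nabla\log\tau\,(\nabla\log\tau)^{\top}$$

to $\mathcal I$, and $X_0$ contributes $O(1)$. Since $\nabla b=(-\Delta b,0)^\top$ and $\nabla\log\tau=(O(\Delta),\sigma^{-2})^\top$, we obtain (15).

*Smoothed sample.* Let $\Sigma_0$ and $\Sigma$ be the covariance matrices of the direct and smoothed samples. By (6), $\Sigma=\alpha\Sigma_0+\beta I$, where $\alpha=r_1/(vb)$ and $\beta=r_0-\alpha v$. The same formula shows that $\alpha-1$, $\beta$ and their gradients are $O(\varepsilon)$. Since $\sum_kb^{|k|}e^{ik\omega}\ge(1-b)/(1+b)$ for all real $\omega$, the operator norm of $\Sigma_0^{-1}$ is $O(1/\Delta)$.

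The Gaussian information formula reads $(D\mathcal ID)_{ij}=\frac12\operatorname{tr}(M^{-1}H_iM^{-1}H_j)$, where

$$M=\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2},\qquad H_i=D_{ii}\,\Sigma_0^{-1/2}(\partial_i\Sigma)\,\Sigma_0^{-1/2}.$$

Here $M=I+O(\varepsilon/\Delta)$ in operator norm. Let $H_i^0$ be defined like $H_i$, with $\partial_i\Sigma_0$ in place of $\partial_i\Sigma$. By the direct case, $H_i^0$ is bounded in Hilbert–Schmidt norm. In that norm,

$$H_i-\alpha H_i^0=D_{ii}\big((\partial_i\alpha)I+(\partial_i\beta)\Sigma_0^{-1}\big)=O(\sqrt N\,\varepsilon/\Delta)\to0 .$$

Hence the limit (15) is the same for both samples.
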